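# RPA Decoding Versus Maximum Likelihood: Error Exponents for Reed-Muller Codes Over the BSC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe nearly matches maximum-likelihood (ML) decoding. We compare the error exponents of the two decoders for Reed-Muller codes of fixed order $r$ over the binary symmetric channel with crossover probability $p$. For $r=2$, we prove that the exponents are equal for every $p<1/2$, even with a single iteration. For each $r\ge3$, they are equal when $p\le 2^{-Cr^2}$, with $C$ an absolute constant, while single-iteration decoding with one-dimensional projections is strictly suboptimal when $p\ge0.15$. If every recursive call rounds its output to a codeword, one-dimensional projections give an exponent within a factor $2^{r+5}$ of optimal for all $p$. The factor lost in earlier guarantees is unbounded as $p\to1/2$. Finally, for $r\ge6$, a single iteration, and $p$ close to $1/2$, one-dimensional projections give a strictly larger exponent than projections of dimension $r-1$.

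## I. Introduction

Many efficient decoders are known for low-order Reed-Muller (RM) codes. They include Reed's majority-logic algorithm [1], the second-order decoders of Sidel'nikov and Pershakov [2] and Sakkour [3], Dumer's recursive decoders [4], and the algebraic decoder of Saptharishi, Shpilka and Volk [5]. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe [6] has drawn particular attention because its simulated error probability is close to that of maximum-likelihood (ML) decoding. This paper asks how much of that observation can be proved.

Rameshwar and Lalitha [7] gave the first explicit bound on the error probability of RPA decoding over the binary symmetric channel BSC$(p)$. Put $\theta=1-2p$. For fixed order $r$ and blocklength $N$, their bound is $\exp(-2^{-r-3}\theta^{2^r}N+o(N))$. They also treated projections along higher-dimensional subspaces, which they expected to admit much better estimates. Fathollahi, Rameshwar and Lalitha [8] extended the analysis to general symmetric channels. Li, Rübenacke and Gross [9] proposed a density evolution model for a soft-decision variant.

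The proofs in [7], [8] require every first-order code in the recursion to be decoded correctly. Such a proof cannot give an exponent above $E_1$, the exponent of a single first-order call. This is well below the ML exponent:

$$
E_1=2^{-r-1}\ln\frac1{1-\theta^{2^r}},\qquad E_{\rm ML}=2^{-r-1}\ln\frac1{1-\theta^{2}}.
$$

The value $E_1$ also limits Dumer's recursion without lists, whose first decision rests on one such projection and is never revised. (Its exponents are studied by Burnashev and Dumer [10].) The existing analysis therefore does not capture the benefit of decoding many projections.

We obtain that benefit by bounding the probability that *many projections fail together*. One projection can fail through unusual correlations among the noise bits that it combines. Joint failures are instead governed by noise that is still nearly independent, but whose bias varies with the position. For $r=2$, an inequality in two real variables shows that no such noise is cheaper than the noise that defeats ML decoding. Hence RPA decoding has exponent exactly $E_{\rm ML}$ on every BSC. For higher orders, we exhibit noise levels at which equality persists and noise levels at which it fails.

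The reduction to independent noise follows the mean-field approach to nonlinear large deviations [11]. In particular, we use covering by convex sets, as in [12], [13], and a separation of large and small eigenvalues, as in work on Ising models [14], [15]. We prove the versions that we need.

## II. Notation and Preliminaries

### A. Notation

Let $V=\mathbb F_2^m$ and $N=2^m$. A *word* is an element of $\{\pm1\}^V$, and $\mathbf 1$ is the all-ones word. Averages $\mathbb E_x$ are uniform, and $\|f\|_q=(\mathbb E_x|f(x)|^q)^{1/q}$. For $f:V\to\mathbb R$, a vector $b$ and a subspace $B$, put

$$
\partial_bf(x)=f(x)f(x+b),\qquad f_{/B}(x)=\prod_{b\in B}f(x+b).
$$

If $b_1,\dots,b_j$ is a basis of $B$, then $f_{/B}=\partial_{b_1}\cdots\partial_{b_j}f$. We identify functions on $V/B$ with $B$-invariant functions on $V$. For $0<p<1/2$, write

$$
\theta=1-2p,\quad h=\operatorname{artanh}\theta,\quad \lambda=\frac h\theta\ge1,\quad Z=\sqrt{1-\theta^2}=\frac1{\cosh h},\quad \beta=\ln\frac1Z .
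$$

### B. Reed-Muller Codes

The code RM$(m,r)$ consists of the words $(-1)^{f}$, where $f$ is a polynomial over $\mathbb F_2$ of degree at most $r$. Its minimum distance is $d=2^{m-r}$. Projection along a subspace of dimension $k\le r$ maps it into RM$(m-k,r-k)$, which has the same minimum distance. Throughout, $K=2^{r-1}$.

### C. System Model and the RPA Decoder

A uniformly random codeword is sent over BSC$(p)$. As in [7], the decoder has a subspace dimension $k$ dividing $r-1$ and an iteration limit $M\ge1$.

A call of order one returns a nearest codeword, found by the fast Hadamard transform (FHT). A call of order $s>1$ on a word $y$ repeats the following step $M$ times, or until $y$ stops changing. For each $k$-dimensional subspace $B$, it passes $y_{/B}$ to a child call of order $s-k$ and receives a word $\hat c_B$. It then computes the *votes*

$$
\Phi(x)=\sum_B\hat c_B(x)\prod_{b\in B\setminus\{0\}}y(x+b),
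$$

and replaces $y(x)$ by the sign of $\Phi(x)$ wherever $\Phi(x)\ne0$.

The choice $k=1$ is the decoder of [6]; in this case we write $\hat c_b$ for $\hat c_{\{0,b\}}$. The choice $k=r-1$ is a hard-decision form of collapsed decoding [16].

The output need not be a codeword. By the *rounded* decoder we mean the decoder with $k=1$ in which every call applies Reed's algorithm to its output before returning. We use only that Reed's algorithm returns a codeword and corrects fewer than $d/2$ errors. The list decoder in [6] similarly converts its final candidates to codewords.

Multiplying the input by a codeword commutes with all these steps, except for tie-breaking in the FHT and for rounding at distance $d/2$ or more. No argument below depends on either. We may therefore assume that $\mathbf 1$ is sent, so that the received word $Y$ has independent entries of mean $\theta$. A call is *correct* if it returns $\mathbf1$. A first-order call on $y$ is correct whenever

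$$
\sum_{x\in H}y(x)>0\quad\text{for every affine hyperplane }H. \tag{1}
$$

The next fact is known (compare [17] and the references in [9]).

**Lemma II.1.** *If $y$ has fewer than $d/2$ entries equal to $-1$, one iteration turns it into $\mathbf 1$. In particular, a call is correct if its first iteration produces $\mathbf 1$.*

*Proof.* A call of order $s$ has length $2^sd$. Suppose its input has $w$ negative entries. Each point other than $x$ lies in $x+B$ for a fraction at most $2^k/(2^sd)$ of the subspaces $B$. Since $k\le s-1$,

$$
\Pr_B\Big[\prod_{b\in B\setminus\{0\}}y(x+b)=-1\Big]\le \frac w{2d}. \tag{2}
$$

Projection does not increase $w$. If $w<d/2$, all children are thus correct by induction, and (2) makes every vote positive. ∎

For $m>r$, the ML block error probability satisfies

$$
\frac{Z^d}{2\sqrt{2d}}\le P_{\rm ML}\le|\mathrm{RM}(m,r)|\,Z^d. \tag{3}
$$

The upper bound is the Bhattacharyya union bound. For the lower bound, fix a minimum-weight codeword. Exactly half of its support is flipped with probability $\binom d{d/2}2^{-d}Z^d\ge Z^d/\sqrt{2d}$, and any decoder then errs with probability at least $1/2$. For fixed $r$ and $p$, this gives $E_{\rm ML}=2^{-r}\beta$.

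Let $P_{\rm err}$ be the block error probability of the RPA decoder under discussion, and put

$$
E=\liminf_{m\to\infty}\ -\frac1N\ln P_{\rm err}\ \le\ E_{\rm ML}.
$$

All our upper bounds on $E$ hold for the limit superior as well.

### D. The Cost of a Noise Profile

Let $D(x)$ be the relative entropy of a random sign of mean $x$ with respect to one of mean $\theta$. Then

$$
D(x)=\psi(x)-hx+\beta,\qquad \psi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad \psi'=\operatorname{artanh}.
$$

Since $D(\theta)=0$, we have $\beta\le h\theta$. The function $z\mapsto\psi(\sqrt z)$ is convex, so it lies above its tangent at $\theta^2$. This gives the refined Pinsker inequality of [18]:

$$
D(x)\ge\frac\lambda2(x-\theta)^2\ge\frac\beta2\Big(\frac x\theta-1\Big)^2. \tag{4}
$$

A *profile* is a function $g:V\to[-1,1]$, and its *cost* is $I(g)=\mathbb E_xD(g(x))$. Let $P_g$ be the product measure on words with mean $g$. If $\mu$ is the law of $Y$ conditioned on a nonempty set $\mathcal A$, and $g$ is the mean of $\mu$, then

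$$
-\ln\Pr[Y\in\mathcal A]=\mathrm{KL}(\mu\|P_\theta)=NI(g)+\mathrm{KL}(\mu\|P_g). \tag{5}
$$

## III. Main Results

Our first result determines the exponent for second-order codes.

**Theorem III.1.** *Let $r=2$. For all $m\ge2$, $0<p<1/2$ and $M\ge1$,*

$$
P_{\rm err}\le Z^d\exp\big(65\lambda^2\sqrt N\ln N\big).
$$

*In particular, $E=E_{\rm ML}$ for every $p$.*

The bound also applies when the channel varies with $m$. By (3) and $\beta\ge\theta^2/2$, we have $\ln P_{\rm err}/\ln P_{\rm ML}\to1$ whenever $p$ stays bounded away from zero and $N\theta^4/m^2\to\infty$. This is nearly the whole range, $N\theta^4\ge Cm$, in which [7] proves that $P_{\rm err}\to0$.

Practical implementations often discard most projections [19]. For $r=2$, this can be done without loss in the exponent.

**Corollary III.1.** *Let $r=2$. For large $m$, there is a set of $m^2$ directions such that one iteration along these directions, followed by Reed's algorithm, has exponent $E_{\rm ML}$ for every fixed $p$. This decoder uses $O(N\log^3N)$ operations.*

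For higher orders, the answer depends on the noise level.

**Theorem III.2.** *There is an absolute constant $C$ such that the following hold for every $r\ge3$.*

*(a) If $p\le2^{-Cr^2}$, then $E=E_{\rm ML}$ for all $k\mid(r-1)$ and all $M\ge1$.*

*(b) If $k=M=1$ and*

$$
\frac{\sinh h}{h}<\frac{K-1}{\sqrt{2K-1}}, \tag{6}
$$

*then $E<E_{\rm ML}$.*

Condition (6) holds for $p\ge0.15$ when $r=3$. It holds for $p\ge2^{-r}$ when $r\ge4$, because at $p=2^{-r}$ its right side equals $\sinh h$, and $h>1$. Thus, among orders $r\ge2$, the decoder with $k=M=1$ attains the ML exponent on every BSC if and only if $r=2$.

With rounding, the loss is bounded uniformly in $p$, and the decoder also tolerates adversarial errors.

**Theorem III.3.** *Let $r\ge2$, $M\ge1$ and $0<p<1/2$, and consider the rounded decoder.*

*(a) Its exponent satisfies $E\ge2^{-r-5}E_{\rm ML}$.*

*(b) Suppose $N\theta^{4^r}\ge2^{11r2^r}$. With probability at least $1-2\exp(-2^{-2r-8}\theta^2N)$, it recovers the transmitted codeword from every word within Hamming distance $\theta d/16$ of the channel output.*

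For fixed $p$, part (b) allows $r$ to grow up to $\frac12\log_2m-O_p(1)$. Its radius is optimal up to an absolute constant, for any decoder. Indeed, an adversary can flip each correct bit in the support of a fixed minimum-weight codeword with probability $\theta/(1+\theta)$. This takes about $\theta d/2$ flips and makes that part of the word uniformly random.

Our last result concerns the decoder without rounding, and is of most interest at high noise. There $E_{\rm ML}$ has order $\theta^2$, and $E_1$ has order $\theta^{2^r}$.

**Theorem III.4.**

*(a) If $r=3$, $k=1$ and $M\ge2$, then $E\ge E_{\rm ML}/160$ for every $p$.*

*(b) If $r\ge4$, $k=1$ and $M\ge1$, then $E\ge c_r\theta^{\nu_r}$ for every $p$, where $c_r>0$ depends only on $r$ and $\nu_r=2^{\lfloor r/2\rfloor-1}+2^{\lceil r/2\rceil-2}$.*

*(c) If $r\ge4$, $k=r-1$ and $M=1$, then $E\le2\theta^{(2^{r-1}-1)/(r-1)}$ for all $\theta$ that are sufficiently small in terms of $r$.*

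For $r\ge6$, we have $\nu_r<(2^{r-1}-1)/(r-1)$. At these orders, with one iteration and high noise, the choice $k=r-1$ favoured in [7] is therefore strictly worse than $k=1$.

### A. Organization of the Paper

Section IV proves Theorem III.1 and its corollary. Section V proves Theorems III.2 and III.3 and the first two parts of Theorem III.4. Section VI proves the remaining part.

## IV. Analysis of Second-Order RM Codes

In this section $r=2$, so $d=N/4$.

### A. Joint Failures of the FHT Decoders

The main estimate is the following.

**Proposition IV.1.** *For every integer $T\ge1$, the probability that at least $T$ of the $N-1$ projections $\partial_bY$ are decoded incorrectly is at most*

$$
Z^d\exp\big((2T+60\lambda^2N/T)\ln N\big).
$$

We need two lemmas. The first supplies the exact constant $\beta$.

**Lemma IV.1.** *For all $x,y\in[-1,1]$, we have $D(x)+D(y)+\lambda xy\ge\beta$.*

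*Proof.* Call the left side $F(x,y)$. Since $D'(x)\to\pm\infty$ as $x\to\pm1$, the minimum is attained at an interior critical point. There $x=\omega(y)$ and $y=\omega(x)$, where $\omega(y)=\tanh(h-\lambda y)$. Hence $y$ is a fixed point of the increasing map $\varphi=\omega\circ\omega$.

We count fixed points by the classical Schwarzian derivative argument. Let $Sf=f'''/f'-\frac32(f''/f')^2$. We have $S\omega=-2\lambda^2$ and $S(f\circ g)=(Sf\circ g)(g')^2+Sg$, so $S\varphi<0$. Therefore

$$
\big((\varphi')^{-1/2}\big)''=-\tfrac12(S\varphi)(\varphi')^{-1/2}>0 .
$$

It follows that $\varphi'=1$ at no more than two points, so $\varphi$ has at most three fixed points. The map $\omega$ exchanges $0$ and $\theta$, and has a fixed point $y_*\in(0,\theta)$. The fixed points of $\varphi$ are thus exactly $0$, $y_*$ and $\theta$.

Put $G(y)=F(\omega(y),y)$. Then $G(0)=G(\theta)=\beta$ and $G'(y)=\operatorname{artanh}y-\operatorname{artanh}\varphi(y)$. Since $\varphi'(0)=h^2/\sinh^2h<1$, we have $\varphi(y)<y$ on $(0,y_*)$. Hence $G(y_*)>\beta$, and the minimum is $\beta$. ∎

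The second lemma is a mean-field bound for a quadratic event. Its proof uses the decoupling inequality [20, Thm. 6.1.1]: if $A$ has zero diagonal, $W$ has independent centred entries, $W'$ is an independent copy, and $f$ is convex, then $\mathbb Ef(W^\top AW)\le\mathbb Ef(4W^\top AW')$.

**Lemma IV.2.** *Let $N\ge4$. Let $J$ be a real symmetric $N\times N$ matrix with zero diagonal, and put $\rho=\operatorname{tr}J^2$. Then*

$$
\ln\Pr[Y^\top JY\le0]\le-\min_{g\in[-1,1]^V}\Big\{NI(g)+\tfrac12g^\top Jg\Big\}+120\rho\ln N .
$$

*Proof.* Write $J=J_1+J_2$, where $J_1$ is the part of the spectral decomposition with eigenvalues of modulus greater than $1/8$. There are at most $64\rho$ such eigenvalues, and their moduli sum to at most $8\rho$. Let $e_i$ be corresponding orthonormal eigenvectors. Partition the event $\{y^\top Jy\le0\}$ according to the integers $\lfloor e_i^\top y\rfloor$. Each takes at most $2\sqrt N+2\le N^{3/2}$ values, so there are at most $N^{96\rho}$ parts.

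Fix a nonempty part $\mathcal A$, take $\mu$ and $g$ as in (5), and put $W=Y-g$. On $\mathcal A$ we have $|e_i^\top W|\le1$, so $|W^\top J_1W|\le8\rho$.

Let $A$ be $J_2$ with its diagonal set to zero. Then $A$ has operator norm at most $1/4$, and $\operatorname{tr}A^2\le\rho$. The diagonal of $J_2$ is the negative of that of $J_1$, so its entries have total modulus at most $8\rho$. Since $W(x)^2\le4$, we get $W^\top JW\ge W^\top AW-40\rho$ on $\mathcal A$.

Now $0\ge\mathbb E_\mu Y^\top JY=g^\top Jg+\mathbb E_\mu W^\top JW$. The variational inequality for relative entropy gives

$$
\tfrac12g^\top Jg\le20\rho+\mathrm{KL}(\mu\|P_g)+\ln\mathbb E_{P_g}e^{-W^\top AW/2}.
$$

Under $P_g$, the entries of $W$ are independent and centred, and $\mathbb Ee^{tW(x)}\le e^{t^2/2}$ by Hoeffding's lemma. After decoupling, we may therefore replace $W$ and then $W'$ by independent standard Gaussian vectors $\Gamma,\Gamma'$:

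$$
\mathbb E_{P_g}e^{-W^\top AW/2}\le\mathbb Ee^{-2\Gamma^\top A\Gamma'}=\det(\mathrm{Id}-4A^2)^{-1/2}\le e^{4\rho}.
$$

By (5), $-\ln\Pr[Y\in\mathcal A]\ge NI(g)+\frac12g^\top Jg-24\rho$. Summing over the parts proves the lemma. ∎

*Proof of Proposition IV.1.* Suppose that $T$ projections fail. By (1), there are distinct nonzero $b_1,\dots,b_T$ and affine hyperplanes $H_i=H_i+b_i$ such that $\sum_{x\in H_i}Y(x)Y(x+b_i)\le0$ for each $i$. There are at most $N^{2T}$ choices of these data. Fix one.

Let $A_i$ have entries $A_i(x,x+b_i)=1$ for $x\in H_i$, and zeros elsewhere. Put $J=\frac\lambda T\sum_iA_i$. On the event in question, $Y^\top JY\le0$. The matrices $A_i$ are symmetric with zero diagonal and disjoint supports, so $\operatorname{tr}J^2=\lambda^2N/(2T)$.

Each $H_i$ splits into $d$ pairs $\{x,x+b_i\}$. Sum Lemma IV.1 over these pairs and use $D\ge0$ elsewhere. For every profile $g$, this gives

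$$
NI(g)+\tfrac\lambda2g^\top A_ig\ge d\beta .
$$

Averaging over $i$ yields $NI(g)+\frac12g^\top Jg\ge d\beta$. Lemma IV.2 and a union bound finish the proof. ∎

### B. The Aggregation Step

*Proof of Theorem III.1.* Take $T=\lceil\sqrt N\rceil\le2\sqrt N$. If fewer than $T$ projections fail, then for every $x$,

$$
\Phi(x)\ge\sum_zY(z)-1-2(T-1).
$$

The first iteration then produces $\mathbf 1$ unless $\sum_zY(z)\le2T$. Since $\mathbb Ee^{-hY(z)}=Z$, the latter event has probability at most $e^{2hT}Z^N$. By Proposition IV.1 and Lemma II.1,

$$
P_{\rm err}\le Z^de^{64\lambda^2\sqrt N\ln N}+Z^Ne^{4\lambda\sqrt N}\le Z^de^{65\lambda^2\sqrt N\ln N}.\qquad\blacksquare
$$

*Proof of Corollary III.1.* Choose a set $\mathcal B$ of $m^2$ distinct nonzero vectors such that $|\mathbb E_{b\in\mathcal B}\chi(b)|\le2/\sqrt m$ for every nontrivial character $\chi$. By Hoeffding's inequality, independent uniform choices work with probability tending to one.

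Apply Proposition IV.1 with $T=\lceil\theta m^2/16\rceil$. Except with probability $Z^de^{o(N)}$, fewer than $\theta m^2/16$ projections fail. By the Chernoff bound and (4), we have $\mathbb E_xY(x)\ge\theta/4$ except with probability $e^{-9\beta N/32}\le Z^d$.

Suppose that both events occur. By Parseval's identity, the function $x\mapsto\mathbb E_{b\in\mathcal B}Y(x+b)$ has variance at most $4/m$. It therefore exceeds $\theta/8$ at all but $o(N)$ points, and the vote is positive at those points. Reed's algorithm corrects the rest. The $m^2$ transforms cost $O(Nm^3)$ operations, which dominates the total. ∎

## V. Extension to Higher-Order RM Codes

### A. Gowers Norms and a Covering Bound

For higher orders, the Gowers norms take over the role of the eigenvalues. They are defined by

$$
\|f\|_{U^s}^{2^s}=\mathbb E_{x,b_1,\dots,b_s}\,\partial_{b_1}\cdots\partial_{b_s}f(x).
$$

We use the following standard facts [21, Ch. 11]. For $s\ge2$, this is a norm. It is at most $\|f\|_\infty$ and is unchanged by lifting from a quotient. Also, $|\mathbb E_xf(x)c(x)|\le\|f\|_{U^s}$ for $c\in\mathrm{RM}(m,s-1)$. In particular, $|\mathbb E f1_H|\le\|f\|_{U^2}$ for every affine hyperplane $H$. The Gowers-Cauchy-Schwarz and Jensen inequalities give

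$$
\mathbb E_b\|f_1\cdot f_2(\cdot+b)\|_{U^s}\le\|f_1\|_{U^{s+1}}\|f_2\|_{U^{s+1}}. \tag{7}
$$

For a word $y$ and a real function $g$, it follows that

$$
\mathbb E_b\|\partial_by-\partial_bg\|_{U^s}\le(1+\|g\|_{U^{s+1}})\,\|y-g\|_{U^{s+1}}. \tag{8}
$$

Finally, suppose that $f$ has independent centred entries bounded by $A$. Only linearly dependent tuples $b_1,\dots,b_s$ contribute to the expectation, so

$$
\mathbb E\|f\|_{U^s}^{2^s}\le A^{2^s}2^s/N. \tag{9}
$$

**Lemma V.1.** *Fix $s\ge2$, $\varepsilon>0$ and $a\ge0$, and let $\mathcal F=\mathcal F_m$ be sets of words. Suppose that for large $m$, every profile within $U^s$-distance $\varepsilon$ of a member of $\mathcal F$ has cost at least $a$. Then $\Pr[Y\in\mathcal F]\le e^{-aN+o(N)}$.*

*Proof.* Given a word $y$, let $S$ contain each point of $V$ independently with probability $1/m$. By (9) and Markov's inequality, for large $m$ there is a choice with $|S|\le3N/m$ and $\|y-my1_S\|_{U^s}\le\varepsilon/2$. There are only $e^{o(N)}$ functions $my1_S$ with $|S|\le3N/m$.

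Thus $\mathcal F$ splits into $e^{o(N)}$ parts, each contained in a ball of radius $\varepsilon/2$. The conditional mean of $Y$ on a part lies in the same ball, so its cost is at least $a$. By (5), the part has probability at most $e^{-aN}$. ∎

### B. Optimality at Low Noise

Lemma IV.1 has the following analogue for $K$ variables.

**Lemma V.2.** *There is an absolute constant $C_0$ with the following property. If $r\ge3$, $h\ge C_0r^2$ and $\Lambda=h/\theta^{K-1}$, then*

$$
\sum_{i=1}^KD(x_i)+\Lambda\prod_{i=1}^Kx_i\ge\beta\qquad\text{for all }x\in[-1,1]^K .
$$

*Proof.* We have $p\le e^{-2h}$ and $K\le e^{h/C_0}$. By taking $C_0$ large, we can therefore make $\Lambda-h$, $hKp$ and $Kp\Lambda^2e^{1.6\Lambda}$ all smaller than $1/200$.

Put $q_i=(1-x_i)/2$, ordered so that $q_1\ge\dots\ge q_K$, and let $\sigma=\sum_{i\ge2}q_i$. With $\mathsf H$ denoting binary entropy in nats,

$$
D(x_i)=2hq_i-\mathsf H(q_i)-\ln(1-p),\qquad \beta=h-\ln2-\ln(1-p).
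$$

By concavity, $\sum_{i\ge2}\mathsf H(q_i)\le\sigma\ln(eK/\sigma)$. Set $\sigma_0=1/(100r)$.

*Case 1: $\sigma\ge\sigma_0$.* Let $X$ be a sum of independent Bernoulli$(q_i)$ variables. Then

$$
2\sum_iq_i+\prod_ix_i-1=\mathbb E[2X+(-1)^X-1]=4\,\mathbb E\lfloor X/2\rfloor .
$$

The odd-indexed $q_i$ and the even-indexed $q_i$ each have sum at least $\sigma/2$, so $\Pr[X\ge2]\ge(1-e^{-\sigma/2})^2$. Also $\mathbb E\lfloor X/2\rfloor\ge(\sigma-1)/2$. Hence $4\mathbb E\lfloor X/2\rfloor\ge c\sigma\sigma_0$ for an absolute constant $c>0$. Using $\mathsf H(q_1)\le\ln2$, the left side in the lemma exceeds $\beta$ by at least

$$
\sigma\big(ch\sigma_0-\ln(eK/\sigma_0)\big)-(\Lambda-h).
$$

For large $C_0$, the bracket is at least $r$, so this expression is positive.

*Case 2: $\sigma<\sigma_0$.* Here $\sum_{i\ge2}\mathsf H(q_i)\le1/8$. With $\Pi=\prod_{i\ge2}x_i$, we have

$$
\min_{x\in[-1,1]}\{D(x)+\Lambda\Pi x\}=\beta-\ln\cosh(h-\Lambda\Pi).
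$$

Put $z=\sum_{i\ge2}|q_i-p|\le\sigma+Kp\le1$ and $w=2\Lambda z$. Then $|h-\Lambda\Pi|=\Lambda|\theta^{K-1}-\Pi|\le w$. It suffices to show that $\sum_{i\ge2}D(x_i)\ge\ln\cosh w$.

If $w\ge1$, then

$$
\sum_{i\ge2}D(x_i)\ge2hz-2hKp-\tfrac18\ge w-\tfrac12\ge\ln\cosh w .
$$

Suppose that $w<1$. For $t\ge0$, the variational inequality for relative entropy gives

$$
D(x_i)\ge t|q_i-p|-p(e^t-1-t)\ge t|q_i-p|-\tfrac12pt^2e^t .
$$

Take $t=2\Lambda\tanh w\le1.6\Lambda$ and sum over $i\ge2$. The result is at least $w\tanh w-\frac12\tanh^2w$. This is at least $\ln\cosh w$, because $w\tanh w-\ln\cosh w=\psi(\tanh w)\ge\frac12\tanh^2w$. ∎

*Proof of Theorem III.2(a).* For large $C$, Lemma V.2 applies. Fix $0<\eta<2^{-r}\beta$. By Lemma V.1, it suffices to find $\varepsilon>0$ such that $y$ is decoded correctly whenever $\|y-g\|_{U^{r+1}}\le\varepsilon$ for a profile $g$ with $I(g)<2^{-r}\beta-\eta$.

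Let $B$ have dimension $r-1$, and let $H$ be a $B$-invariant affine hyperplane. Summing Lemma V.2 over the $d$ cosets of $B$ in $H$ gives

$$
\mathbb E[1_Hg_{/B}]\ge\eta':=K\eta/\Lambda .
$$

By (1), the first-order call on $y_{/B}$ is correct if $\|y_{/B}-g_{/B}\|_{U^2}<\eta'$. Applying (8) $r-1$ times bounds the mean of this distance over random tuples $b_1,\dots,b_{r-1}$ by $K\varepsilon$. A random tuple is independent with probability at least $1/2$, and it then spans a uniform $B$. Thus the call fails for a fraction at most $2K\varepsilon/\eta'$ of the subspaces $B$.

Next, Jensen's inequality gives $D(\mathbb Eg)\le2^{-r}h$. For $q=0.6\cdot2^{-r}$ and large $C$, we have $q>p$ and $D(1-2q)\ge2hq-\mathsf H(q)>2^{-r}h$. Hence $(1-\mathbb Eg)/2<q$. For small $\varepsilon$, the word $y$ and all its projections therefore have at most $2d/3$ negative entries.

By (2), a call on any of these words is correct if fewer than one sixth of its first-iteration children are incorrect. So if the root is incorrect, at least a fraction $6^{-(r-1)}$ of the paths through first-iteration children end in an incorrect first-order call. A uniform path determines a uniform $B$. This is impossible once $2K\varepsilon/\eta'<6^{-(r-1)}$. ∎

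### C. A Cheaper Error Event for a Single Iteration

An ML error is most cheaply produced by lowering the bias to zero on a flat of codimension $r$. We perturb this profile so that its cost falls and the RPA decoder still fails.

*Proof of Theorem III.2(b).* Let $\Omega=\mathbb F_2^{r+1}$. We first define a noiseless version of the decoder. For $G:\Omega\to\mathbb R$, let $R_1(G)$ be the signed character most correlated with $G$, and set

$$
R_s(G)(x)=\operatorname{sign}\sum_{b\in\Omega}R_{s-1}(\partial_bG)(x)\,G(x+b).
$$

Let $\gamma:\Omega\to(-1,1)$ have values that are algebraically independent over $\mathbb Q$. Then no ties or zero votes occur in computing $R_r(\gamma)$. Indeed, $G=\partial_{b_1}\cdots\partial_{b_j}\gamma$ is invariant under the span $B$ of the $b_i$, and its values on distinct cosets of $B$ are distinct monomials. They are thus linearly independent over $\mathbb Q$. Distinct $B$-invariant signed characters have distinct nonzero correlations with $G$, and all other characters have correlation zero. Each vote is $|B|$ times a signed sum of these monomials.

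*Step 1: transfer to the channel.* Fix a linear surjection $\pi:V\to\Omega$, and draw $Y$ from $Q=P_{\gamma\circ\pi}$. For independent $b_1,\dots,b_j\in V$, the projection $\partial_{b_1}\cdots\partial_{b_j}Y$ has independent entries on the quotient. Its mean is $G\circ\pi$, where $G=\partial_{\pi b_1}\cdots\partial_{\pi b_j}\gamma$. By Hoeffding's inequality and a union bound, with $Q$-probability tending to one, all Fourier coefficients of all these projections with $j\le r-1$ are within $N^{-1/3}$ of their means.

On this event, for large $m$, each call of order $s$ returns $R_s(G)\circ\pi$. For $s=1$, this holds because the maximizer wins by a margin independent of $m$. For $s>1$, induction shows that the coefficient $\hat c_b(x)$ in the vote depends only on $\pi b$ and $\pi x$. As a function of $b$, it is a combination of boundedly many characters. The normalized vote is thus uniformly within $o(1)$ of its nonzero noiseless value.

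Under $Q$, the log-likelihood ratio with respect to the channel is $N\,\mathbb E_\Omega D(\gamma)+o(N)$ with probability tending to one. Consequently,

$$
R_r(\gamma)\ne\mathbf 1\quad\Longrightarrow\quad E\le\mathbb E_\Omega D(\gamma). \tag{10}
$$

*Step 2: the profile.* Let $H\subset\Omega$ be a linear hyperplane, and fix $v\notin H$. For small $a>0$, put

$$
t=\lambda(K-1)a,\qquad z=t\Big[\Big(\frac{\theta+a}{\theta-a}\Big)^{K-1}-a^2\Big].
$$

Set $\gamma(0)=-t$ and $\gamma(v)=z$. Set $\gamma=\theta+a$ on the rest of $H$, and $\gamma=\theta-a$ on the rest of $v+H$. We verify finitely many strict inequalities below. They survive a small perturbation that makes the values algebraically independent.

We have $z-t=2(K-1)at/\theta+O(a^3)$ and $D''(\theta)=\cosh^2h$. Therefore

$$
\begin{aligned}
\sum_{x\in\Omega}D(\gamma(x))&=2\beta-h(z-t)+t^2+(2K-1)a^2\cosh^2h+O(a^3)\\
&=2\beta-\big[\lambda^2(K-1)^2-(2K-1)\cosh^2h\big]a^2+O(a^3).
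\end{aligned}
$$

The bracket is positive by (6). Hence $\mathbb E_\Omega D(\gamma)<2^{-r}\beta$ for small $a$.

*Step 3: the decoder fails.* Let $b_1,\dots,b_j\in H$ be independent, with span $B$, and put $G=\gamma_{/B}$. We show by downward induction on $j$ that $R_{r-j}(G)(0)=-1$.

For $j=r-1$, the values of $G$ on the four cosets of $B$, starting with $B$ itself, are

$$
-t(\theta+a)^{K-1},\qquad(\theta+a)^K,\qquad z(\theta-a)^{K-1},\qquad(\theta-a)^K .
$$

The signed characters on four points are the patterns with an even number of minus signs. The best one follows the signs of $G$ except at the entry of least modulus. By the choice of $z$, that is the third entry. So the output at $0$ is $-1$.

For $j\le r-2$, put $L=2^j$ and $n=2^{r-j}-1$. Directions $b\in B$ give the positive function $G^2$, which is decoded to $\mathbf 1$. Directions in the other $n$ cosets of $B$ in $H$ return $-1$ at $0$, by induction. Whatever the directions outside $H$ return, the vote at $0$ divided by $|B|$ is at most

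$$
-t(\theta+a)^{L-1}+z(\theta-a)^{L-1}-n\big[(\theta+a)^L-(\theta-a)^L\big]=-2nL\theta^{L-1}a+O(a^2)<0 .
$$

The case $j=0$ and (10) give $E<E_{\rm ML}$. ∎

### D. The Rounded Decoder

With rounding, even an incorrect child returns a codeword. Such outputs cannot correlate much with the part of the input that has small Gowers norm. A call can therefore tolerate a constant fraction of incorrect children, however small the bias is.

**Lemma V.3.** *Let $s\ge1$ and $0<\tau\le1$. Put $\alpha_s=1/(2^{s+2}-4)$ and $\varepsilon_s(\tau)=24^{-s}\tau^{2^{s-1}}$. Let $y$ be a word on a space of dimension at least $s$. Suppose that some real function $g$ satisfies*

$$
\|g/\tau-1\|_1\le\alpha_s,\qquad\|y-g\|_{U^{s+1}}\le\varepsilon_s(\tau).
$$

*Then the rounded call of order $s$ on $y$ is correct. If $s=2$ and $M\ge2$, so is the call without rounding.*

*Proof.* For $s=1$, every affine hyperplane satisfies $\mathbb E[y1_H]\ge\tau/2-\tau/4-\tau/24>0$.

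Let $s\ge2$ and $u=g/\tau-1$. Then

$$
\partial_bg/\tau^2-1=u+u(\cdot+b)+\partial_bu. \tag{11}
$$

We have $\mathbb E_b\|\partial_bu\|_1=\|u\|_1^2$. So for all but a fraction $1/8$ of the vectors $b$, the $L^1$ norm of (11) is at most $2\alpha_s+8\alpha_s^2\le\alpha_{s-1}$. Also $\|g\|_{U^{s+1}}\le2$. By (8), for all but another fraction $1/8$,

$$
\|\partial_by-\partial_bg\|_{U^s}\le24\,\varepsilon_s(\tau)=\varepsilon_{s-1}(\tau^2).
$$

By induction, at most a quarter of all $b$ give incorrect children.

Set $\hat c_0=0$. The space has at least four points, so $\mathbb E_b\hat c_b(x)\ge1/4$ for every $x$. Write $y=\tau+\tau u+(y-g)$ and put

$$
\Delta(x)=\mathbb E_b\,\hat c_b(x)\,(y-g)(x+b).
$$

Since $\alpha_s\le1/12$, the normalized vote satisfies

$$
\mathbb E_b\,\hat c_b(x)y(x+b)\ge\tau/6-|\Delta(x)| .
$$

Every $\hat c_b$ with $b\ne0$ is a codeword of order $s-1$. With $\phi=\operatorname{sign}\Delta$, inequality (7) gives

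$$
\|\Delta\|_1\le\mathbb E_b\|\phi\cdot(y-g)(\cdot+b)\|_{U^s}\le\varepsilon_s(\tau).
$$

The fraction of nonpositive votes is thus at most $6\cdot24^{-s}<2^{-s-1}$. Fewer than $d/2$ errors remain after the first iteration. Either rounding or a second iteration removes them. For $s=2$, the children return codewords even without rounding, which gives the last assertion. ∎

*Proof of Theorem III.3.* (a) By Lemma V.3, any profile within $U^{r+1}$-distance $\varepsilon_r(\theta)$ of an incorrectly decoded word has $\|g/\theta-1\|_1>2^{-r-2}$. By (4), its cost is at least $2^{-2r-5}\beta$. Now apply Lemma V.1.

(b) Let $\mathcal A=\{y_0:\|y_0-\theta\|_{U^{r+1}}\le\varepsilon_r(\theta)\}$. By (9), Markov's inequality and the hypothesis,

$$
\Pr[Y\notin\mathcal A]\le\frac{2^{r+1}(2\cdot24^r)^{2^{r+1}}}{N\theta^{4^r}}\le\frac12 .
$$

Suppose that $y$ is within Hamming distance $\theta d/8$ of some $y_0\in\mathcal A$. Then Lemma V.3 applies with $g=\theta+y-y_0$, so $y$ is decoded correctly.

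Let $X$ be the Hamming distance from $Y$ to $\mathcal A$. McDiarmid's inequality [22] bounds the probability of each one-sided deviation of $X$ from its mean by $a$ by $e^{-2a^2/N}$. Using both sides gives $\Pr[X=0]\Pr[X\ge t]\le e^{-t^2/N}$. Taking $t=\theta d/16$ proves the claim. ∎

### E. The Decoder Without Rounding at High Noise

Here $k=1$ and there is no rounding. Since incorrect children may return arbitrary words, we keep their fraction below a constant multiple of the bias.

Call a triple $(\tau,q,\alpha)$, with $0<\tau\le1$ and $q\ge1$, *$s$-safe* if there is $\varepsilon>0$ with the following property. At all sufficiently large lengths, the call of order $s$ is correct on every word $y$ for which some profile $g$ satisfies $\|g/\tau-1\|_q\le\alpha$ and $\|y-g\|_{U^{s+1}}\le\varepsilon$.

**Lemma V.4.** *Suppose that $(\tau^2,q,\alpha')$ is $(s-1)$-safe and that $\alpha\le1/2$.*

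*(i) If $2\alpha+\alpha^2\le\alpha'$, then $(\tau,2q,\alpha)$ is $s$-safe.*

*(ii) If $2\alpha+\alpha^2(8/\tau)^{1/q}\le\alpha'$, then $(\tau,q,\alpha)$ is $s$-safe.*

*Proof.* In case (i), use $\|\partial_bu\|_q\le\|u\|_{2q}^2$. In case (ii), use $\mathbb E_b\|\partial_bu\|_q^q=\|u\|_q^{2q}$ and Markov's inequality. In both cases, (11) has $L^q$ norm at most $\alpha'$ for all but a fraction $\tau/8$ of the vectors $b$.

Let $\varepsilon'$ be the tolerance for order $s-1$. By (8), a fraction at most $\tau/8+2\varepsilon/\varepsilon'$ of all $b$ give incorrect children. Moreover, $\mathbb Ey\ge\tau/2-\varepsilon$. At length $n$, every vote therefore satisfies

$$
\Phi(x)/n\ge\tau/4-\varepsilon-4\varepsilon/\varepsilon'-1/n .
$$

This is positive for small $\varepsilon$ and large $n$. ∎

*Proof of Theorem III.4(a).* By Lemma V.3, $(\theta^2,1,1/12)$ is $2$-safe when $M\ge2$. By Lemma V.4(i), $(\theta,2,1/25)$ is $3$-safe. Lemma V.1 and (4) give $E\ge\beta/1250\ge E_{\rm ML}/160$. ∎

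*Proof of Theorem III.4(b).* By (1), $(\tau,1,1/3)$ is $1$-safe for every $\tau$. Repeated use of Lemma V.4(i) shows that $(\tau,2^{s-1},3^{-s})$ is $s$-safe.

Put $\ell=\lceil r/2\rceil$, $q=2^{r-\ell-1}\ge2$ and $\zeta=(\theta^{2^{\ell-2}}/8)^{1/q}$. Then $(\theta^{2^\ell},q,3^{\ell-r})$ is $(r-\ell)$-safe. Lemma V.4(ii) now shows successively, for $j=\ell-1,\dots,0$, that

$$
(\theta^{2^j},\,q,\,3^{j-r}\zeta)\quad\text{is }(r-j)\text{-safe}.
$$

The first step uses $\zeta^2(8/\theta^{2^{\ell-1}})^{1/q}\le1$. The later steps use $\zeta(8/\theta^{2^j})^{1/q}\le1$.

Consequently, every profile sufficiently close to an incorrectly decoded word satisfies $\mathbb E|g-\theta|^q\ge3^{-rq}\theta^{\nu_r}/8$. By (4) and $|g-\theta|\le2$, its cost is at least $2^{1-q}\mathbb E|g-\theta|^q$. Lemma V.1 gives the claim with $c_r=2^{-q-2}3^{-rq}$. ∎

## VI. Projections Along Higher-Dimensional Subspaces

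When $k=r-1$, each term of a vote is a product of $K-1$ noisy bits, so its bias is only $\theta^{K-1}$. A small subspace filled with errors can overturn the vote even if every projection is decoded correctly.

*Proof of Theorem III.4(c).* Choose a power of two $\delta$ with $\theta^{(K-1)/k}<\delta\le2\theta^{(K-1)/k}$. Note that $\delta/\theta\to0$ as $\theta\to0$. Let $S\subset V$ be a subspace of size $\delta N$. Condition on the event that $Y=-1$ on $S$, which has probability $p^{\delta N}$. The entries of $Y$ remain independent, with mean $g=-1$ on $S$ and $g=\theta$ elsewhere.

Let $B$ have dimension $k$. Outside $S+B$, a set of density at most $K\delta$, we have $g_{/B}=\theta^K$. On $S+B$, the value is $-\theta^{K-1}$ if $B\cap S=\{0\}$, and is positive otherwise. For small $\theta$, every $B$-invariant affine hyperplane $H$ thus satisfies

$$
\mathbb E[1_Hg_{/B}]\ge(\tfrac12-K\delta)\theta^K-K\delta\theta^{K-1}>0 .
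$$

By (1), Hoeffding's inequality and a union bound, all projections are decoded correctly with conditional probability tending to one.

On that event, the normalized vote at $0$ equals

$$
X=\mathbb E_B\prod_{b\in B\setminus\{0\}}Y(b).
$$

A subspace with $B\cap S=\{0\}$ contributes a term of mean $\theta^{K-1}$. Every other term has negative mean. The term equals $-1$ if $B\subset S$, which happens for a fraction $\delta^k+o(1)$ of the subspaces. Hence

$$
\mathbb EX\le\theta^{K-1}-\delta^k+o(1),\qquad\text{where }\theta^{K-1}-\delta^k<0 .
$$

Two random subspaces intersect trivially with probability $1-o(1)$, and their terms are then independent. So $\operatorname{Var}X\to0$, and the output at $0$ is wrong with conditional probability tending to one. Therefore $E\le\delta\ln(1/p)$. This is at most $2\theta^{(K-1)/k}$ once $p\ge1/e$. ∎

## VII. Conclusion and Future Work

We have shown that RPA decoding attains the ML error exponent for second-order RM codes on every BSC, and for every fixed higher order at sufficiently low noise. With rounding, it loses at most a factor depending only on the order. We have not optimized the constants, and our bounds are not numerically informative at the short lengths used in simulations.

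Several questions remain for $r\ge3$. We have not determined the exact exponent outside the low-noise range, and there is a gap between the two ranges in Theorem III.2. Both of our suboptimality results concern a single iteration, so further iterations might restore the ML exponent. For $r\ge4$, we also do not know whether rounding is necessary to obtain an exponent of order $\theta^2$.

## References

[1] I. S. Reed, "A class of multiple-error-correcting codes and the decoding scheme," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, pp. 38–49, 1954.

[2] V. M. Sidel'nikov and A. S. Pershakov, "Decoding of Reed-Muller codes with a large number of errors," *Probl. Peredachi Inf.*, vol. 28, no. 3, pp. 80–94, 1992.

[3] B. Sakkour, "Decoding of second order Reed-Muller codes with a large number of errors," in *Proc. IEEE Inf. Theory Workshop*, 2005.

[4] I. Dumer, "Recursive decoding and its performance for low-rate Reed-Muller codes," *IEEE Trans. Inf. Theory*, vol. 50, pp. 811–823, 2004.

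[5] R. Saptharishi, A. Shpilka, and B. L. Volk, "Efficiently decoding Reed-Muller codes from random errors," arXiv:1503.09092.

[6] M. Ye and E. Abbe, "Recursive projection-aggregation decoding of Reed-Muller codes," *IEEE Trans. Inf. Theory*, vol. 66, pp. 4948–4965, 2020.

[7] V. A. Rameshwar and V. Lalitha, "An analysis of RPA decoding of Reed-Muller codes over the BSC," arXiv:2412.08129.

[8] D. Fathollahi, V. A. Rameshwar, and V. Lalitha, "On the error probability of RPA decoding of Reed-Muller codes over BMS channels," arXiv:2601.09581.

[9] J. Li, M. Rübenacke, and W. J. Gross, "Density evolution of soft-decision collapsed projection-aggregation decoding for Reed-Muller codes over the BIAWGN channel," arXiv:2607.09602.

[10] M. Burnashev and I. Dumer, "Error exponents for recursive decoding of Reed-Muller codes on a binary-symmetric channel," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4880–4891, 2006.

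[11] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, vol. 299, 2016.

[12] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[13] N. Cook and A. Dembo, "Large deviations of subgraph counts for sparse Erdős–Rényi graphs," *Adv. Math.*, vol. 373, 2020.

[14] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Related Fields*, vol. 168, 2017.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530.

[16] M. Lian, C. Häger, and H. D. Pfister, "Decoding Reed-Muller codes using redundant code constraints," in *Proc. IEEE ISIT*, 2020, pp. 42–47.

[17] F. Chen, B. Zhang, and Q. Huang, "Coset error patterns in recursive projection-aggregation decoding," in *Proc. IEEE ISIT*, 2024, pp. 921–926.

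[18] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] D. Fathollahi, N. Farsad, S. A. Hashemi, and M. Mondelli, "Sparse multi-decoder recursive projection aggregation for Reed-Muller codes," in *Proc. IEEE ISIT*, 2021, pp. 1082–1087.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[22] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.
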